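# Continuum limit and scaling exponents in the critical random matrix ensemble on Gaudin sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the critical power-law random banded matrix ensemble of the unitary class, with the sites placed at the points of the Gaudin gas instead of on a lattice. For every coupling and every energy we prove that it has a continuum limit. The limit depends only on the density of states, is shared by an infinite-dimensional family of ultraviolet regularizations, and is symmetric under the exchange of position and energy. We deduce that the fractal dimensions $d_q$ exist for $1<q\le2$ and that the time-averaged return probability behaves as $T^{-d_2+o(1)}$. No expansion in the coupling is used. The corresponding statements for lattice sites are not proved.

## 1. Introduction

Eigenfunctions at an Anderson transition are expected to obey power laws. In a one-dimensional sample of length $M$, the moments $\sum_x\langle|\psi(x)|^{2q}\rangle$ should behave as $M^{-d_q(q-1)}$ [1]. According to Chalker and Daniell [2], the correlation of two eigenfunctions at energy separation $\omega$ should behave as $\omega^{d_2-1}$, so that the return probability decays as $t^{-d_2}$.

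The standard model for these questions is the power-law random banded matrix ensemble, whose entries decay as $b/|m-n|$ [3, 4]. Kravtsov, Ossipov and Yevtushenko [5], following their work with Cuevas [6], checked the power laws to second order in $b$. They stressed that their calculation presupposes that the model is renormalizable, and that this is unproved. One would like to know that a limit exists when the short-distance cutoff is removed, that it forgets the regularization, and that the logarithms of perturbation theory sum to a power.

We prove these three statements, at every $b$, for a version of the ensemble with randomly placed sites. For a bounded integrable fugacity $w\ge0$, the *Gaudin gas* [7, 8] gives an $n$-point configuration in $\mathbb R$ the probability density
$$
\frac1{\mathcal Z\,n!}\prod_{j}\frac{w(x_j)}{2\pi}\prod_{j<k}\frac{(x_j-x_k)^2}{1+(x_j-x_k)^2}.\tag{1}
$$
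Let $\mathcal L(x,y)=[2\pi(1-i(x-y))]^{-1}$, which is the Fourier multiplier $e^{-k}1_{k>0}$, and let $\mathcal L_w=\sqrt w\,\mathcal L\sqrt w$. By Cauchy's determinant formula, (1) is determinantal with kernel $K_w=\mathcal L_w(1+\mathcal L_w)^{-1}$. This kernel defines the gas for every bounded $w$. A constant fugacity $w=u$ gives a stationary gas of density
$$
b=\frac1{2\pi}\ln(1+u).\tag{2}
$$

Given the sites, $X$ is the diagonal matrix of their positions. The Hamiltonian $H$ is Hermitian with independent centred Gaussian entries, complex off the diagonal, and
$$
\langle|H_{xy}|^2\rangle=\frac1{1+(x-y)^2}.\tag{3}
$$
In the coordinate $m=bx$ the sites have unit density and the variance is $b^2/(b^2+(m-n)^2)$. Up to a factor $1/2$, this is the ensemble of [5, 6] with a different set of sites.

The Gaudin gas is chosen because it is the eigenvalue distribution of the two-matrix model of Hoppe [9] and Yukawa [10], which is symmetric in $X$ and $H$. We show that this symmetry relates the statistics at two different lengths, and so forces them to converge.

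The closest earlier construction is the ensemble of Moshe, Neuberger and Shapiro [11], whose preferred basis is labelled by a circular Gaudin gas. They found its density of states and its level statistics. Kravtsov and Muttalib [12] connected it with critical banded matrices. Rigorous results are available for the ultrametric ensemble away from criticality [13] and for localization lengths of power-law band matrices of large width [14]. We know of no earlier proof that the continuum limit or the exponent $d_2$ exists for a critical banded ensemble.

Our proof does not cover lattice sites. It also does not evaluate $d_q$. We show only that $0\le d_q\le1$ and that $d_q\to0$ at weak coupling.

Section 2 states the results. Sections 3 and 4 develop the estimates needed to cut the system in two. Section 5 constructs the continuum limit. Section 6 shows that the moments factorize across scales, and Section 7 derives the exponents. Four auxiliary lemmas are proved in the appendices.

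## 2. Continuum limit and scaling exponents

We restrict the stationary model to the sites in a bounded interval $I$, so all matrices are finite. Let $\Pi$ be the projection onto the sites in $[0,1)$. The density of states $\nu(E)$ is the density of the limit of the measures $\Delta\mapsto\langle\operatorname{tr}\Pi\,1_\Delta(H)\rangle$ as $I\uparrow\mathbb R$.

At energy $E$ and length $L$ put
$$
\hat X=X/L,\qquad \hat H=L(H-E).\tag{4}
$$
An *observable* is the trace of a product of two or more factors $f_1(\hat X)f_2(\hat H)$ or $f_2(\hat H)f_1(\hat X)$. Each function is either continuous with compact support or of the form $(\,\cdot-z)^{-1}$ with $z\notin\mathbb R$, and may change from factor to factor. Smeared local densities of states and the smeared diffusion propagator are examples.

We also use a confined ensemble: (1) and (3) with $w(x)=ue^{-x^2/2\Omega^2}$ and $I=\mathbb R$. Conjugate both matrices by an independent Haar unitary. The denominator in (1) cancels the normalization of the Gaussians (3), and the numerator is the Weyl Jacobian. For each $n$, the pair therefore has Lebesgue density proportional to
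$$
\exp\Big\{-\tfrac12\operatorname{tr}[X,H]^*[X,H]-\frac{\operatorname{tr}X^2}{2\Omega^2}-\operatorname{tr}\mathcal V(H)\Big\}\tag{5}
$$
with $\mathcal V(E)=E^2/2$. The commutator produces the critical hopping, and $\mathcal V$ is the ultraviolet regulator. For other $\mathcal V$, we define (5) by reweighting this ensemble with $\exp\operatorname{tr}(H^2/2-\mathcal V(H))$.

**Theorem 1.** *Let $b>0$, $E\in\mathbb R$, $u=e^{2\pi b}-1$ and $\zeta=ue^{-E^2/2}$.*

*(a) In the stationary model, as $L\to\infty$ with $I\supset[-L^2,L^2]$, the observables converge jointly in distribution. The limit law $\mathbb P_\zeta$ depends only on $\zeta$.*

*(b) $\mathbb P_\zeta$ is invariant under $(\hat X,\hat H)\mapsto(\hat X/s,s\hat H)$ for $s>0$, and under $\hat X\leftrightarrow\hat H$.*

*(c) The density of states exists and equals*
$$
\nu(E)=\frac1{4\pi^2}\int_{\mathbb R}\frac{dp}{1+\zeta^{-1}e^{p^2/2}}.\tag{6}
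$$

*(d) Let $\mathcal V:\mathbb R\to\mathbb R$ be such that $e^{-\mathcal V/2}$ is bounded, Lipschitz and square integrable. In the ensemble (5), as $\Omega\to\infty$ with $\Omega^{3/5}\le L=o(\Omega)$, the observables converge to $\mathbb P_{\zeta'}$ with $\zeta'=ue^{-\mathcal V(E)}$.*

Formula (6) has the Fermi-gas form found in [11]. It is strictly increasing in $\zeta$, so the density of states is the only parameter of the limit.

Write $G(z)=(H-z)^{-1}$. The return probability at energy $E$ is
$$
P(T)=\frac1{\pi bT}\Big\langle\sum_{x\in[0,1)}|G_{xx}(E+i/T)|^2\Big\rangle.\tag{7}
$$
By Plancherel's theorem, its integral over $E$ is the mean per site of $|(e^{-itH})_{xx}|^2$, averaged over $t>0$ with the weight $(2/T)e^{-2t/T}$. For $I=[-M,M]$, with eigenvalues $E_n$ and normalized eigenvectors $\psi_n$, the bulk moments are
$$
I_q(M)=\Big\langle\sum_{|E_n-E|\le1/M}\ \sum_{|x|\le M/2}|\psi_n(x)|^{2q}\Big\rangle.\tag{8}
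$$
The energy window contains $O(1)$ levels on average.

**Theorem 2.** *Let $1<q\le2$. There is a function $d_q=d_q(\zeta)\in[0,1]$ such that in the stationary model, for every $b>0$ and $E\in\mathbb R$,*
$$
\begin{aligned}
\big\langle(\operatorname{tr}\Pi\operatorname{Im}G(E+i/T))^q\big\rangle&=T^{(q-1)(1-d_q)}\,e^{O(\sqrt{\ln T})},\\
P(T)&=T^{-d_2}\,e^{O(\sqrt{\ln T})},\\
I_q(M)&=M^{-(q-1)d_q}\,e^{O(\sqrt{\ln M})}
\end{aligned}\tag{9}
$$
*as $T,M\to\infty$. The first two estimates are uniform in $I\supset[-5T,5T]$. Moreover, $d_q(\zeta)\to0$ as $\zeta\to0$.*

## 3. Preliminary estimates

Constants $C,c$ may depend on $b,E,q$, but not on $I$ or on any length. Let $N$ be a large parameter and $\ell=\ln N$. An event is *negligible* if its probability is $O(N^{-k})$ for every $k$. Every variable that we average has a second moment bounded by a power of $N$, so such events contribute $O(N^{-k})$. We use the following notation.

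- For random variables, $A\prec B$ means $A\le\ell^CB$ outside a negligible event, and $A\sim B$ means $A\prec B\prec A$.
- For numbers, $A\lesssim B$ means $A\le e^{C\sqrt\ell}B$, and $A\approx B$ means $A\lesssim B\lesssim A$.
- The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$.

Functions of position are identified with diagonal matrices. For an absorbing potential $\Gamma>0$ let
$$
G[\Gamma]=(H-E-i\Gamma)^{-1},\qquad \rho[\Gamma]=\operatorname{tr}\Pi\operatorname{Im}G[\Gamma].
$$
With $G=G[\Gamma]$ and $G'=G[\Gamma']$ we have
$$
\begin{gathered}
\operatorname{Im}G=G^*\Gamma G=G\Gamma G^*,\qquad \|\Gamma^{1/2}G\Gamma^{1/2}\|\le1,\\
G-G'=iG(\Gamma-\Gamma')G'=iG'(\Gamma-\Gamma')G.
\end{gathered}\tag{10}
$$
Also $G_{xx}=(H_{xx}-\Sigma)^{-1}$, where $\Sigma$ does not depend on $H_{xx}$ and $\operatorname{Im}\Sigma>0$. Averaging over $H_{xx}$ alone gives Wegner's bound [15]
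$$
\langle\operatorname{Im}G_{xx}\rangle_{H_{xx}}\le\pi.\tag{11}
$$

Suppose the diagonal of $H$ is shifted by a function $v$ with $\sum_xv(x)^2\prec N^{-c}$. The Gaussian likelihood ratio then lies in $[\frac12,2]$ outside an event negligible for both laws. We call this a *small shift*.

The interaction in (1) is repulsive, so the correlation functions of the gas are at most $\det\mathcal L_w(x_j,x_k)$. If $n_k$ is the number of sites in $[k,k+1)$ and $f\ge0$, it follows that
$$
\operatorname{Prob}(n_k\ge m)\le C^m2^{-m(m-1)/2},\qquad \Big\langle\prod_x(1+f(x))\Big\rangle\le e^{C\int f}.\tag{12}
$$
In particular, outside a negligible event, $n_k\le\ln(N+|k|)$ for all $k$.

The next two lemmas are proved in Appendix A. The *data* in a set are its sites and the entries of $H$ between them.

**Lemma 1.** *Let $p\in\{1,2\}$, $2\le r\le\Omega$ and $|\sqrt{w(x)/u}-1|\le C\min(1,|x|/\Omega)^p$. On $[-r,r]$, the gases with fugacities $w$ and $u$ are at total variation distance at most $Cr[(r/\Omega)^p+\Omega^{-1}\ln\Omega]$.*

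**Lemma 2.** *Let $N^{1/3}\le R\le N$. In the stationary model, let $F_1$ depend on the data in $[-2R,2R]$ and $F_2$ on the data in $I\setminus[-4R,4R]$, with $0\le F_1,F_2\le N^C$. For each fixed $k$, $\langle F_1F_2\rangle\approx\langle F_1\rangle\langle F_2\rangle$ up to additive errors $O(N^{-k})$.*

The following two lemmas are proved in Appendix B. In both, $W>0$ and $\Gamma\ge\max(W,1/N)$ are deterministic functions.

**Lemma 3.** *Given the sites, let $H'$ be a Hermitian matrix with independent entries, whose diagonal entries have densities at most $1$. Let $G'=(H'-E-i\Gamma)^{-1}$ and $g'=W^{1/2}G'W^{1/2}$. Then, conditionally on the sites,*
$$
\langle\exp\operatorname{tr}\operatorname{Im}g'\rangle\le e^{4\pi\operatorname{tr}W}.
$$
*If $W\le N^3/(1+x^2)$, then $\|g'\|_1\le C\ell^2(1+\operatorname{tr}W)$ outside a negligible event.*

**Lemma 4.** *Let $H=H'+B$. Given the sites, let $B$ be independent of $H'$ and have independent centred Gaussian entries, complex off the diagonal, with variances at most $\sigma^2W(x)W(y)$. Suppose $\|g'\|_1\le m$ outside a negligible event, where $m\ge1$ and $8\sigma\ell m^{3/4}\le1$. Then for any functions $U,V$, outside a negligible event,*
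$$
\|U(G[\Gamma]-G')V\|_2\le\frac1{4\sqrt m}\,\|UG'W^{1/2}\|_2\,\|W^{1/2}G'V\|_2 .
$$

## 4. Cutting the system at an intermediate length

The hopping across a cut is not a small perturbation. It becomes one when an absorbing potential is placed near the cut. Averaging over the position of the cut then controls the effect of that potential.

Let $N^{1/3}\le R\le N$ and $I\supset[-5R,5R]$. For $1/N\le\eta\le1/R$ define
$$
J(x)=\frac R{R^2+x^2},\qquad \tau=\eta R+\eta\,\|G[\eta+J]J^{1/2}\|_2^2.\tag{13}
$$
Apart from its first term, $\tau$ is the transmission from a contact of size $R$ to the uniform absorber $\eta$. By (10) and Lemma 3,
$$
\tau\le\eta R+\operatorname{tr}J\operatorname{Im}G[\eta+J]\prec1.\tag{14}
$$

**Lemma 5.** *(a) There is a variable $\rho_R^{\rm in}$, determined by the data in $[-2R,2R]$ and the same for all $I$, such that $\rho[\Gamma]\sim\rho^{\rm in}_R$ for each $\Gamma$ with $\max(J,1/N)\le\Gamma\le2/R$.*

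*(b) There is a variable $\tau^{\rm out}\ge\eta R$, determined by the data in $I\setminus[-4R,4R]$, such that $\tau\sim\tau^{\rm out}$.*

*(c) $\eta\|G[\eta+J]\Pi\|_2^2\prec\rho[\eta+J]\,\tau$.*

*(d) For any $\eta\in[1/N,1]$ there is a matrix $G^{\rm loc}$, determined by the data in $[-5R,5R]$, such that for each function $V$ supported in $[-R,R]$,*
$$
\|(G[\eta]-G^{\rm loc})V\|_2^2\prec(\eta R)^{-1}\|G[\eta]V\|_2^2 .
$$
*Part (d) holds for any bounded fugacity, uniformly in $E$.*

*Proof.* For an integer $r\in[R,5R]$ set
$$
d(x)=1+\big||x|-r\big|,\qquad W=\frac{\Lambda R}{d\,(R+d)},\qquad\Lambda=\ell^{17}.
$$
Then $W\ge2/R$ on $[-r,r]$, and the average of $W$ over $r$ is at most $C\Lambda\ell J$. Outside a negligible event, $\operatorname{tr}W\le C\Lambda\ell^2$.

If $|x|\le r<|y|$, then $1+|x-y|\ge\max(d(x),d(y))$ and $d(x)\le6R$. Hence the variance (3) is at most $C\Lambda^{-2}W(x)W(y)$.

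Write $G=G[\Gamma]$ and $G_1=G[\Gamma+W]$. Let $G_2$ be $G_1$ computed after deleting the entries of $H$ between $[-r,r]$ and its complement. Lemmas 3 and 4 apply to this deletion with $m=C\Lambda\ell^4$ and $\sigma=C/\Lambda$. Since $\|(\Gamma+W)^{1/2}G_2W^{1/2}\|_2^2\le m$, they give, simultaneously for all $r$,
$$
\begin{aligned}
\|(\Gamma+W)^{1/2}(G_1-G_2)V\|_2&\le\tfrac14\|W^{1/2}G_2V\|_2,\\
\|(G_1-G_2)W^{1/2}\|_2&\le\tfrac14\|G_2W^{1/2}\|_2 .
\end{aligned}\tag{15}
$$
By (10), $G=G_1-iG_1WG=G_1-iGWG_1$, so
$$
\|W^{1/2}G_1V\|_2\le2\|W^{1/2}GV\|_2,\qquad\|G_1W^{1/2}\|_2\le2\|GW^{1/2}\|_2.\tag{16}
$$

For (d), take $\Gamma=\eta$. Then $\eta^{1/2}\|(G-G_1)V\|_2\le\|W^{1/2}GV\|_2$. Together with (15) and (16) this gives $\eta\|(G-G_2)V\|_2^2\le3\|W^{1/2}GV\|_2^2$. Let $G^{\rm loc}$ be the average over $r$ of $G_21_{[-R,R]}$. The claim follows from convexity and $J\le1/R$.

Now let $\Gamma$ be as in (a). Lemma 3 gives $\operatorname{tr}J\operatorname{Im}G\prec1$. By Markov's inequality in $r$, at least 99 per cent of the values of $r$ satisfy
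$$
\operatorname{tr}W\operatorname{Im}G\prec1,\qquad\|W^{1/2}G\Pi\|_2^2\prec\rho[\Gamma],\qquad\|GW^{1/2}\|_2\prec\|GJ^{1/2}\|_2.\tag{17}
$$
Call these values good.

Let $\rho_r$ be $\rho[W]$ for the system restricted to $[-r,r]$. There $\Gamma\le W$, so by (10) it is within a factor $4$ of $\|W^{1/2}G_2\Pi\|_2^2$. Equations (15)–(17) give $\rho_r\prec\rho[\Gamma]$ for good $r$. In the other direction, Lemma 4 and $G=G_1-iGWG_1$ give
$$
\|UG\Pi\|_2\le\|UG_2\Pi\|_2+C\big(\|UG_2W^{1/2}\|_2+\|UGW^{1/2}\|_2\big)\rho_r^{1/2}.\tag{18}
$$
The range of $G_2\Pi$ is supported in $[-r,r]$. Taking $U=\Gamma^{1/2}$ therefore gives $\rho[\Gamma]\prec\rho_r$ for good $r$. Part (a) follows if $\rho^{\rm in}_R$ is the median of $\rho_r$ over $r\in[R,2R]$.

For (b), take $\Gamma=\eta+J$ and let $\tau_r=\eta R+\eta\|1_{|x|>r}G_2W^{1/2}\|_2^2$. This depends only on the data outside $[-r,r]$. The omitted inner part of $\eta\|G_2W^{1/2}\|_2^2$ is at most $\eta Rm$. For good $r$, (15)–(17) give $\tau_r\prec\tau$. Conversely,
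$$
\|GJ^{1/2}\|_2\le\|G_1W^{1/2}\|_2\big(1+\|W^{1/2}GJ^{1/2}\|\big)\prec\|G_2W^{1/2}\|_2,
$$
because $J\le W$ and $\|W^{1/2}GJ^{1/2}\|_2^2\le\operatorname{tr}W\operatorname{Im}G$. So $\tau\sim\tau_r$. We take for $\tau^{\rm out}$ the median of $\tau_r$ over $r\in[4R,5R]$.

Part (c) is (18) with $U=\eta^{1/2}$ and a good $r$, since $\eta\|G_2\Pi\|_2^2\le C\eta R\rho_r$. ∎

## 5. Position–energy duality and the continuum limit

### 5.1. Local functions

For a pair $(\hat X,\hat H)$ let $Y(z,z')=(\hat H-z')^{-1}(\hat X-z)^{-1}$. To compare two pairs, we let them act in subspaces of a common Hilbert space and extend their resolvents by zero.

Let $\Phi$ be a unitarily invariant function of the pair with $|\Phi|\le1$. We call it *$\kappa$-regular* if there are at most $\kappa$ parameters $(z,z')$, with
$$
|z|,|z'|\le\kappa,\qquad|\operatorname{Im}z|,|\operatorname{Im}z'|\ge1/\kappa,
$$
that have the following property. Whenever these $Y(z,z')$ for two pairs differ by at most $\kappa^{-4}$ in $\|\cdot\|_2$, the values of $\Phi$ differ by at most $C/\kappa$. Taking adjoints shows that $\Phi^\dagger(\hat X,\hat H)=\Phi(\hat H,\hat X)$ is then $\kappa$-regular too.

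**Lemma 6.** *Let $L^{1/1000}\le\kappa\le L^{1/100}$ and $R=\kappa^{14}L$. Consider two systems (3) with bounded fugacities, on intervals containing $[-5R,5R]$. Suppose the laws of their sites in $[-5R,5R]$ are at total variation distance $\varepsilon$. Then the two averages of a $\kappa$-regular function of (4) differ by at most $2\varepsilon+C/\kappa$.*

*Proof.* Take $N=L^2$. We may assume $\operatorname{Im}z'>0$, replacing $H$ by $-H$ otherwise. Then $Y=L^{-1}GV$, where $G=G(E+z'/L)$ and $V=(X/L-z)^{-1}$. By (10) and (11), any function $V'$ satisfies
$$
\langle\|L^{-1}GV'\|_2^2\rangle\le C\kappa L^{-1}\int|V'|^2.\tag{19}
$$
This is at most $C\kappa^2$ for $V1_{|x|\le R}$ and at most $C\kappa L/R$ for $V1_{|x|>R}$. By Lemma 5(d), the mean square distance from $Y$ to $L^{-1}G^{\rm loc}V1_{|x|\le R}$ is at most $\ell^C\kappa^3L/R=\ell^C\kappa^{-11}$.

With probability at least $1-\ell^C\kappa^{-2}$, this distance is below $\kappa^{-4}/2$ for all the parameters. Now couple the systems so that their data in $[-5R,5R]$ agree with probability $1-\varepsilon$. ∎

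### 5.2. Proof of Theorem 1

Let $\langle\Phi\rangle_{u,E,L}$ denote the average in the stationary model on any $I\supset[-L^2,L^2]$. Choose
$$
L^{0.6}\le L'\le L^{0.9},\qquad\Omega=LL',\qquad\kappa=L^{1/1000}.
$$
For $\mathcal V=E^2/2$, the measure (5) is invariant under $(X,H)\mapsto(\Omega H,X/\Omega)$. Hence
$$
\big(X/L,\ L(H-E)\big)\ \overset{\rm law}{=}\ \big(L'H,\ (X-\Omega E)/L'\big).\tag{20}
$$

On the left we examine length $L$ near $x=0$, where Lemma 1 applies with fugacity $u$ and $p=2$. On the right we examine length $L'$ and energy $0$ near $x=\Omega E$, where it applies with fugacity $\zeta$ and $p=1$. The two total variation errors add up to at most
$$
C\big(\kappa^{42}L/L'^2+\kappa^{28}L'/L+\kappa^{14}\ln L/L'\big)\le C/\kappa .
$$
Lemma 6 therefore gives, for every $\kappa$-regular $\Phi$,
$$
\big|\langle\Phi\rangle_{u,E,L}-\langle\Phi^\dagger\rangle_{\zeta,0,L'}\big|\le CL^{-1/1000}.\tag{21}
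$$

The essential point is that $L$ and $L'$ can be varied independently. The single value $L'=L^{0.9}$ is admissible for every length in $[L,L^{3/2}]$. So the averages at all these lengths agree up to $CL^{-1/1000}$. Suppose $\Phi$ is $\kappa$-regular for all $\kappa\ge L^{1/1000}$. Summing over the lengths $L^{(3/2)^j}$ shows that a limit exists and that
$$
\big|\langle\Phi\rangle_{u,E,L}-\langle\Phi\rangle_{u,E,\infty}\big|\le CL^{-1/1000}.\tag{22}
$$
Passing to the limit in (21), first at $(u,E)$ and then at $(\zeta,0)$, we find
$$
\langle\Phi\rangle_{u,E,\infty}=\langle\Phi^\dagger\rangle_{\zeta,0,\infty}=\langle\Phi\rangle_{\zeta,0,\infty}.\tag{23}
$$

Take a bounded Lipschitz function of finitely many observables built from resolvents. Multiply it by a Lipschitz cutoff in the norms $\|Y\|_2$ of the factors involved. The result is $\kappa$-regular for all large $\kappa$. By (19), applied with a fixed $\kappa$, these norms are tight, so the cutoff can be removed.

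If $f$ is continuous with compact support, $(x-i)f(x)$ is a uniform limit of linear combinations of constants and resolvents. Thus $f_2(\hat H)f_1(\hat X)$ is approximated by combinations of the $Y(z,z')$, with Hilbert–Schmidt error at most $\epsilon\|Y(i,i)\|_2$. This proves (a). In (b), dilation invariance follows from the existence of the limit, and the exchange symmetry follows from (23).

For (d), the same substitution turns (5) into the model (1), (3) with $w(x)=ue^{-\mathcal V(x/\Omega)}$. We examine it at length $L'=\Omega/L\le\Omega^{2/5}$ near $x=\Omega E$. Apply Lemma 1 with $p=1$ and Lemma 6 with $\kappa=L'^{1/1000}$. The average of $\Phi$ is $\langle\Phi^\dagger\rangle_{\zeta',0,L'}+o(1)$, and (23) concludes the proof.

For (c), Lemma 5(d) and (11) show that $\langle\operatorname{tr}f\operatorname{Im}G[\eta]\rangle$ converges as $I\uparrow\mathbb R$, for bounded integrable $f$ and $\eta\le1$. By stationarity the limit is proportional to $\int f$. The measures $\langle\operatorname{tr}\Pi1_\Delta(H)\rangle$ have mass $b$, bounded densities and bounded second moments. Hence $\nu$ exists and $\int\nu=b$.

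Now $\|Y(i,i)\|_2^2=\operatorname{tr}J\operatorname{Im}G[1/L]$ with $R=L$. This variable is uniformly integrable by Lemma 3 and (12). Denote its mean under $\mathbb P_\zeta$ by $\pi^2\mathcal N(\zeta)$. As $I\uparrow\mathbb R$ at fixed $L$, its mean tends to $\pi^2$ times the Poisson integral of $\nu$ at $E+i/L$. Therefore $\nu(E)=\mathcal N(ue^{-E^2/2})$ almost everywhere, and
$$
\int\mathcal N(ue^{-E^2/2})\,dE=\frac1{2\pi}\ln(1+u)\qquad\text{for all }u>0.
$$
Replace $u$ by $ue^{-p^2/2}$, integrate over $p$, and use polar coordinates:
$$
2\pi\int_0^u\mathcal N(\zeta)\frac{d\zeta}\zeta=\frac1{2\pi}\int\ln(1+ue^{-p^2/2})\,dp .
$$
Differentiation gives (6). ∎

A similar passage between one- and two-dimensional densities is used for Hoppe's model in [16].

## 6. Factorization of the moments

To pass from the continuum limit to exponents we need an analogue of quasi-multiplicativity in percolation [17]. Fix $1<q\le2$, and let $F(T)=\langle\rho[1/T]^q\rangle$ for $I=[-5T,5T]$.

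By Lemma 5(a), enlarging $I$ changes this moment by at most a power of $\ln T$, up to an error $O(T^{-k})$. By (6), the infinite-volume first moment is bounded below. Jensen's inequality then gives
$$
F(T)\ge(\ln T)^{-C}.\tag{24}
$$
From now on (24) absorbs the additive errors, and any $I\supset[-5T,5T]$ may be used to compute $F(T)$ up to $\approx$.

**Lemma 7.** *Let $N=T$, $M=20T$, $I\supset[-5T,5T]$ and $|I|\le2M$. Let $S_k$ be the weight of $[E+(2k-1)/M,\,E+(2k+1)/M]$ in the measure $\Delta\mapsto\operatorname{tr}\Pi1_\Delta(H)$. For $T^{0.95}\le T'\le T$,*
$$
F(T')\lesssim M^q\langle S_0^q\rangle\lesssim F(T).
$$

*Proof.* The second inequality follows from $MS_0\le C\rho[1/T]$. For the first, let $\delta=T^{-0.6}$. The spectral theorem gives
$$
\rho[1/T']\le C\sum_{|k|\le M\delta}\frac{T'S_k}{1+(kT'/M)^2}+\frac2{T'\delta}\,\rho[\delta].
$$
The coefficients of the $S_k$ sum to at most $CM$. Translation by $2k/M$ is a small shift, so $\langle S_k^q\rangle\le2\langle S_0^q\rangle$ up to a negligible error. By (11) and $\operatorname{Im}G_{xx}\le1/\delta$, we have $\langle\rho[\delta]^2\rangle\le C/\delta$. The last term thus has $L^q$ norm $O(T^{-1/20})$. Minkowski's inequality and (24) finish the proof. ∎

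For $\eta=1/T$ define $A(R,T)=\langle\tau^{1-q}\rangle$. By (11), (14) and Jensen's inequality,
$$
(R/T+\pi^2b)^{1-q}\le A(R,T)\le(T/R)^{q-1}.\tag{25}
$$
The pairing of the orders $q$ and $1-q$ is familiar from the multifractal symmetry relation [18].

**Proposition 8.** *If $N=T$, $T^{1/2}\le R\le T$ and $I\supset[-5T,5T]$, then*
$$
F(T)\approx F(R)\,A(R,T).
$$

In the proof we write $G=G[\eta+J]$, $g=J^{1/2}GJ^{1/2}$ and $\bar\rho=\rho[\eta+J]$. We also put
$$
\mathcal A=J^{-1/2}(H-E-i\eta)J^{-1/2},\qquad D=(\eta/J)^{1/2}.
$$
Then $\operatorname{Im}\mathcal A=-D^2\le-\eta R$, $g=(\mathcal A-i)^{-1}$ and $\tau=\eta R+\|Dg\|_2^2$.

Lemma 5(a,b) and Lemma 2, with $\rho_R^{\rm in}$ truncated at $N^2$, give
$$
\langle\bar\rho^{\,q}\tau^{1-q}\rangle\approx F(R)A(R,T).\tag{26}
$$
It remains to compare the left side with $F(T)$.

### 6.1. The upper bound

Since $J(x)J(y)\le2/(1+(x-y)^2)$, we can write $H=H'+\sigma J^{1/2}\mathcal GJ^{1/2}$ for $\sigma\le\frac12$. Here $\mathcal G$ is an independent GUE matrix with unit variances, and primes refer to $H'$.

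By Lemma 3 there is a power $m$ of $\ell$ such that $\|g'\|_1\le\sqrt m$ outside a negligible event. Take $\sigma=1/(8\ell m)$. Lemma 4 with $W=J$ gives
$$
\bar\rho\sim\bar\rho',\qquad\tau\sim\tau',\qquad\|g-g'\|\le\tfrac14 .
$$
Let $n_1,n_2,\dots$ be the left singular vectors of $g'$ with singular values above $\frac14$. There are at most $4\sqrt m$ of them. The projection $P$ onto their span satisfies $\|(1-P)g\|\le\frac12$.

Let $Z=D\mathcal A^{-1}=\eta^{1/2}G[\eta]J^{1/2}$. From $G[\eta]=G-iG[\eta]JG$ we obtain
$$
\rho[\eta]\le\bar\rho\,(1+\|Z\|)^2,\qquad Z=Dg-iZg .
$$
The second identity gives $\|Z\|_2\le2\tau^{1/2}+2\|ZP\|_2$. Put $\tilde\tau=\min(\tau,1)$, so that $\tau'\prec\tilde\tau$ by (14). Then
$$
\rho[\eta]^q\prec\bar\rho'^{\,q}\,\tau'^{\,1-q}\Big(1+\sum_j\tilde\tau^{\,q-1}\|Zn_j\|^{2q}\Big).
$$
By (26), it suffices to prove that for fixed $H'$ and a fixed unit vector $n$,
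$$
\big\langle\tilde\tau^{\,q-1}\|Zn\|^{2q}\big\rangle_{\mathcal G}\le\ell^C.\tag{27}
$$

Let $Q=1-nn^*$, and let $\mathcal B$ be the inverse of $Q\mathcal AQ$ on $n^\perp$. Define
$$
\phi=n-\mathcal BQ\mathcal An,\qquad\gamma=\|D\phi\|^2\ge\eta R .
$$
Then $\mathcal A\phi=sn$, where $s=\phi^*\mathcal A\phi$ has imaginary part $-\gamma$. Hence $\|Zn\|^2=\gamma/|s|^2$. The real Gaussian $\sigma n^*\mathcal Gn$ enters $s$ additively and does not enter $\phi$ or $\mathcal B$. Averaging over it bounds the mean of $\|Zn\|^{2q}$ by $\pi\sigma^{-1}\gamma^{1-q}$.

Next, $Q\mathcal Gn$ is a standard complex Gaussian vector independent of $\mathcal B$. Let $\bar\gamma$ be the mean of $\gamma$ over this vector. Then $\bar\gamma\ge\sigma^2\|D\mathcal B\|_2^2$. Diagonalize the covariance of $D\phi$, and denote the variances and means of its coordinates by $v_j$ and $a_j$. For $\lambda>0$,
$$
\langle e^{-\lambda\gamma}\rangle=\prod_j\frac{e^{-\lambda|a_j|^2/(1+\lambda v_j)}}{1+\lambda v_j}\le\prod_j\frac1{1+\lambda(v_j+|a_j|^2)}\le\frac1{1+\lambda\bar\gamma}.
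$$
Thus $\gamma\le\epsilon\bar\gamma$ has probability at most $e\epsilon$. Since $\gamma\ge1/N$, it follows that $\langle\min(\bar\gamma,1)/\gamma\rangle\le C\ell$.

Finally, $1=\mathcal BQ\mathcal A+\phi n^*$. Multiply this identity by $D$ on the left and by $g$ on the right, and use $\|\mathcal Ag\|\le2$. This gives $\|Dg\|_2\le2\|D\mathcal B\|_2+\gamma^{1/2}$, and therefore
$$
\tilde\tau/\gamma\le3+8\sigma^{-2}\min(\bar\gamma,1)/\gamma .
$$
The right side does not depend on $n^*\mathcal Gn$. Since $q-1\le1$, the two averages just computed prove (27).

### 6.2. The lower bound

For $\operatorname{Im}\theta\ge0$ let
$$
G_\theta=(H-E-i\eta-\theta J)^{-1},\qquad g_\theta=(\mathcal A-\theta)^{-1},\qquad\rho(\theta)=\operatorname{tr}\Pi\operatorname{Im}G_\theta .
$$
The function $\rho(\theta)$ is bounded, nonnegative and harmonic, with $\rho(i)=\bar\rho$. Put $d\omega=d\theta/\pi(1+\theta^2)$ and let $1\le\Theta\le R^{1/20}$. Comparing the Poisson kernels at $i$ and $i\Theta$ on $|\theta|>\Theta$ gives
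$$
\int_{-\Theta}^\Theta\rho(\theta)\,d\omega\ge\bar\rho-\frac2\Theta\,\rho(i\Theta).\tag{28}
$$

We next show that this integral comes from narrow resonances. Let $0<t\le1$ and suppose $\|g_\theta\|\ge1/t$. Then $\|g_{\theta+it}\|\ge1/(2t)$, so $\operatorname{tr}\operatorname{Im}g_{\theta+it}\ge1/(4t)$. The Poisson formula and Harnack's inequality give
$$
\omega\{\theta:\|g_\theta\|\ge1/t\}\le4t\operatorname{tr}\operatorname{Im}g_{i+it}\le8t\operatorname{tr}\operatorname{Im}g .
$$
As $\|g_\theta\|\le N$ and $\operatorname{tr}\operatorname{Im}g\prec1$, we conclude that $\int\|g_\theta\|\,d\omega\prec1$.

The resolvent identity reads
$$
G_\theta\Pi=G\Pi+(\theta-i)GJ^{1/2}\big[1+(\theta-i)g_\theta\big]J^{1/2}G\Pi .
$$
For real $\theta$ we have $\rho(\theta)=\eta\|G_\theta\Pi\|_2^2$. Using Lemma 5(c) for the first term, we obtain
$$
\int_{-\Theta}^\Theta\rho(\theta)^{1/2}d\omega\prec\Theta^2(\bar\rho\,\tau)^{1/2}.\tag{29}
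$$

If $\rho(i\Theta)\le\Theta\bar\rho/4$, combine (28) and (29) with Hölder's inequality $(\int f)^{2q-1}\le(\int f^{1/2})^{2q-2}\int f^q$. Otherwise $\bar\rho\le4\rho(i\Theta)/\Theta$. In both cases
$$
\bar\rho^{\,q}\tau^{1-q}\prec\Theta^4\int_{-\Theta}^\Theta\rho(\theta)^q\,d\omega+\Theta^{-1}\rho(i\Theta)^q\,\tau^{1-q}.\tag{30}
$$

For real $|\theta|\le\Theta$, adding $-\theta J$ is a small shift. Hence $\langle\rho(\theta)^q\rangle\lesssim F(T)$.

The absorber $\eta+\Theta J$ satisfies the hypothesis of Lemma 5(a) at length $R/\Theta$, so $\rho(i\Theta)\sim\rho^{\rm in}_{R/\Theta}$. Lemmas 2 and 7 give
$$
\langle\rho(i\Theta)^q\tau^{1-q}\rangle\lesssim F(R/\Theta)A(R,T)\lesssim F(R)A(R,T).
$$
Averaging (30) and using (26), we arrive at
$$
F(R)A(R,T)\le e^{C\sqrt\ell}\big[\Theta^4F(T)+\Theta^{-1}F(R)A(R,T)\big],
$$
with $C$ independent of $\Theta$. The choice $\Theta=2e^{C\sqrt\ell}$ completes the proof of Proposition 8. ∎

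## 7. Fractal dimensions and the return probability

We now prove Theorem 2. The first step is to show that $A(R,Rt)$ has a continuum limit. Use (4) with $L=R$, and put $V=(\hat X-i)^{-1}$ and $B=V^*(\hat H-i/t)^{-1}V$. Then
$$
\begin{gathered}
t\tau=1+\|Y(i,i/t)(1-iB)^{-1}\|_2^2,\\
B=V^*(\hat H-i\kappa)^{-1}V+i(t^{-1}-\kappa)\,Y(i,-i\kappa)^*\,Y(i,i/t).
\end{gathered}
$$
The first term of $B$ has norm at most $1/\kappa$. Let $\kappa\ge\max(t,2)$. If the two matrices $Y$ change by at most $\kappa^{-4}$, then $B$ changes by at most $4/\kappa$ in norm.

Since $\operatorname{Im}B\ge0$, we have $\|(1-iB)^{-1}\|\le1$. By the resolvent identity, $(t\tau)^{1/2}$ changes by a factor at most $1+5/\kappa$. Thus $(t\tau)^{1-q}$ is $\kappa$-regular.

By (22) and (23), $A(R,Rt)$ converges to a limit $A_\zeta(t)$ that depends on $b$ and $E$ only through $\zeta$. The error is at most $CtR^{-1/1000}$ for $t\le R^{1/1000}$. Let $\alpha=1/2000$. By (25), $A(R,Rt)$ and $A_\zeta(t)$ agree within a factor $2$ when $R$ is large and $t\le R^\alpha$.

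Set $f(s)=\ln F(e^s)$ and $a(h)=\ln A_\zeta(e^h)$. Proposition 8 now says that, for some $s_0$,
$$
|f(s+h)-f(s)-a(h)|\le C\sqrt s\qquad(s\ge s_0,\ 0\le h\le\alpha s).\tag{31}
$$
Apply this three times, starting from $s=s_0+(h+h')/\alpha$, to get
$$
|a(h+h')-a(h)-a(h')|\le C\sqrt{s_0+h+h'}.
$$
Hence $2^{-j}a(2^jh)$ converges to an additive function of $h$. By (25) this function lies between $0$ and $(q-1)h$, so it equals $\lambda h$ for some $\lambda\in[0,q-1]$. Summing the errors gives
$$
|a(h)-\lambda h|\le C\sqrt{s_0+h}.\tag{32}
$$

Define $d_q(\zeta)$ by $\lambda=(q-1)(1-d_q)$. Taking $h=\alpha s$ in (31) gives
$$
f((1+\alpha)s)-f(s)=\lambda\alpha s+O(\sqrt s).
$$
Summation along a geometric progression yields $f(s)=\lambda s+O(\sqrt s)$. This is the first line of (9).

For the return probability, use $|G_{xx}|^2=2(\operatorname{Im}G_{xx})^2+\operatorname{Re}G_{xx}^2$. If $\varphi$ is the standard Gaussian density, the mean of $G_{xx}^2$ over $H_{xx}$ is $\int\varphi'(v)(v-\Sigma)^{-1}dv$. This is bounded uniformly in $\Sigma$, because $\varphi'$ has an integrable Fourier transform. Since $[0,1)$ contains $\prec1$ sites, (24) gives $TP(T)\approx F(T)$ for $q=2$. This is the second line of (9).

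For the third line take $T=M/20$. Lemma 3 with $W=\Gamma=1/T$ shows that the window in (8) contains $\prec1$ levels. Therefore
$$
\sum_{|E_n-E|\le1/M}\ \sum_{x\in[0,1)}|\psi_n(x)|^{2q}\sim S_0^q .
$$
By stationarity, Lemma 7 applies to every unit cell that meets $[-M/2,M/2]$. Summing over the cells gives $I_q(M)\approx M^{1-q}F(M/20)$, as required.

Finally, let $E=0$ and $\zeta=u\le1$. All the estimates are uniform in $u$, except that (24) acquires a factor $u^q$. In deriving (31), that bound served only to absorb the errors $O(N^{-k})$ and the error $T^{-1/20}$ in Lemma 7. We may therefore take $s_0=C+25\ln(1/u)$. For $h=\ln(1/u)$, (25) and $b\le u$ give $a(h)\ge(q-1)h-C$. Then (32) gives $d_q\le C/\sqrt{\ln(1/u)}$ for small $u$. ∎

## 8. Conclusion

On Gaudin sites, the critical ensemble has a one-parameter family of continuum limits, labelled by the density of states. These limits are otherwise independent of the regulator $\mathcal V$ in (5). The return probability and the eigenfunction moments of order $1<q\le2$ obey power laws at every coupling, with exponents determined by the limit.

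In [6], Chalker's relation was traced at first order to a symmetry of the integrand between distance and time. Theorem 1(b) may be viewed as a non-perturbative counterpart of that observation. It holds at fixed coupling and is distinct from the approximate duality between small and large $b$ discussed there.

The part of the question in [5] that remains open is whether the lattice ensemble, with an arbitrary short-range profile, has the same limit $\mathbb P_\zeta$. Sections 4 and 6 use only the counting bounds, Lemma 2 and the lower bound (24). The first two are trivial on a lattice. The essential missing ingredient is therefore a replacement for the exact identity (20). We have also not treated the orthogonal class or the moments $q>2$, and we have not compared $d_2(\zeta)$ with the series of [5].

## Appendix A. Estimates for the Gaudin gas

*Proof of Lemma 1.* Let $\varepsilon=r[(r/\Omega)^p+\Omega^{-1}\ln\Omega]$, $s=\sqrt{w/u}-1$ and $\chi=1_{[-r,r]}$. Write $K=K_u$ and $Q=1-K$, so that $\mathcal L_uQ=K$. With $\Delta=s\mathcal L_u+\mathcal L_us+s\mathcal L_us$, the resolvent identity gives
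$$
K_w-K=Q\Delta Q-Q\Delta(1+\mathcal L_w)^{-1}\Delta Q .
$$
The multiplier of $K$ is integrable and of bounded variation, so $|K(x,y)|\le C/(1+|x-y|)$. For $|x|\le r$ we have $|s(y)|\le C(r/\Omega)^p+C\min(1,|x-y|/\Omega)$. Hence each of
$$
\|s\chi K\chi\|_1,\qquad\||s|^{1/2}K\chi\|_2^2,\qquad\|\mathcal L_u^{1/2}sQ\chi\|_2^2
$$
is at most $C\varepsilon$. Since $\chi QsK\chi=s\chi K\chi-\chi KsK\chi$, these bounds control $\|\chi Q\Delta Q\chi\|_1$ and $\|\Delta Q\chi\|_2^2$. Thus $K_1=\chi K\chi$ and $K_2=\chi K_w\chi$ satisfy $\|K_2-K_1\|_1\le C\varepsilon$.

We use the following theorem [19]: if $0\le K'\le K''\le1$ are trace-class kernels, their determinantal processes can be coupled so that the first is contained in the second. The two processes then differ with probability at most $\operatorname{tr}(K''-K')$.

We may assume that $\varepsilon$ is small. Since $K_1\le u/(1+u)$, the kernel $K_1+(K_2-K_1)_+$ is at most $1$. It dominates both $K_1$ and $K_2$. Applying the theorem twice bounds the total variation distance by $\|K_2-K_1\|_1$. ∎

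*Proof of Lemma 2.* Given the sites, the two sets of entries are independent. So we may assume that $F_1,F_2$ depend only on the sites. By Lemma 1, it suffices to treat $w=u1_{[-\Omega,\Omega]}$ uniformly in large $\Omega$.

Let $\xi_1$ and $\xi_2$ be the configurations in $|x|\le2R$ and $|x|>4R$. By (12), with probability $1-O(N^{-k'})$ both satisfy $n_j\le C\sqrt{\ln(N+|j|)}$ for all $j$, and $\#\xi_1\le CR$. Here $k'$ is as large as we wish and $C$ depends on it. This is a product event, and we work on it.

The direct interaction of $\xi_1$ and $\xi_2$ in (1) is a factor $e^{-O(\sqrt\ell)}$, because
$$
\sum_{x\in\xi_1,\,y\in\xi_2}(x-y)^{-2}\le CR\sum_{y\in\xi_2}y^{-2}\le C\sqrt\ell .
$$
Integrating out the buffer $2R<|x|\le4R$ gives its partition function $\mathcal Z(uw_1w_2)$, where
$$
w_j(x)=\prod_{y\in\xi_j}\frac{(x-y)^2}{1+(x-y)^2}.
$$
Put $s_j=1-\sqrt{w_j}$. At distance $d$ from the region of $\xi_j$ we have $s_j\le\min(1,C\sqrt\ell/d)$. Hence $\int s_j^2\le C\sqrt\ell$ over the buffer.

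Interpolate with the fugacity $u(1-t_1s_1)^2(1-t_2s_2)^2$, where $t_1,t_2\in[0,1]$. Then $\partial_{t_1}\partial_{t_2}\ln\mathcal Z$ is the covariance of the linear statistics of $f_j=2s_j/(1-t_js_j)$. For a determinantal process with Hermitian kernel, the variance of such a statistic is at most $\int f_j^2K(x,x)\,dx$. As $K(x,x)$ is bounded by the fugacity, this is at most $C\int s_j^2$. Therefore
$$
\left|\ln\frac{\mathcal Z(uw_1w_2)\,\mathcal Z(u)}{\mathcal Z(uw_1)\,\mathcal Z(uw_2)}\right|\le C\sqrt\ell .
$$
Conditionally on the product event, the law of $(\xi_1,\xi_2)$ is thus within a factor $e^{C\sqrt\ell}$ of a product measure. It is then within such a factor of the product of its own marginals. ∎

## Appendix B. Estimates for the resolvent

*Proof of Lemma 3.* We use a resampling argument of the type in [20]. Let $\Xi=\operatorname{tr}\operatorname{Im}g'$, and let $\Xi_x$ be the same variable with $H'_{xx}$ resampled. The two matrices $g'$ are contractions whose difference has rank at most one, so $\Xi\le\Xi_x+2$. By (11), for $t\ge0$,
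$$
\langle\Xi e^{t\Xi}\rangle\le e^{2t}\sum_xW(x)\langle\operatorname{Im}G'_{xx}\,e^{t\Xi_x}\rangle\le\pi e^{2t}\operatorname{tr}W\,\langle e^{t\Xi}\rangle .
$$
Integrating the logarithmic derivative over $t\in[0,1]$ gives the first claim.

Let $n(t)$ be the number of singular values of $g'$ that are at least $t$. Let $g_t$ be $g'$ computed with $\Gamma+W/t$ in place of $\Gamma$. By (10), $g_t(1-ig'/t)=g'$, so $g_t$ has at least $n(t)$ singular values of size at least $t/2$. Since $\|g_t\|_2^2\le t\operatorname{tr}\operatorname{Im}g_t$, the first claim applied to $W/t$ gives
$$
n(t)\le4t^{-1}\operatorname{tr}\operatorname{Im}g_t\le Ct^{-1}\operatorname{tr}W+C\ell^2
$$
outside a negligible event. Summing $2t\,n(t)$ over dyadic $t\in[N^{-11}/2,1]$ gives the required bound for the singular values above $N^{-11}$.

Because $\|G'\|\le N$, deleting the rows and columns with $|x|>N^{10}$ changes $g'$ by at most $1$ in trace norm. What remains has rank at most $N^{11}$. The singular values below $N^{-11}$ therefore sum to at most $2$. ∎

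*Proof of Lemma 4.* Let $\mathcal G=W^{-1/2}BW^{-1/2}$. For fixed matrices $a,a'$, outside a negligible event,
$$
\begin{aligned}
\|a\mathcal Ga'\|_2&\le\sigma\ell\,\|a\|_2\|a'\|_2,\\
\|a\mathcal Ga'\|&\le\tfrac12\sigma\ell\big(\|a\|\,\|a'\|_2+\|a\|_2\,\|a'\|\big).
\end{aligned}
$$
To see this, first bound the means with $C\sigma$ in place of $\sigma\ell$. The first bound is a second-moment calculation. The second is Chevet's inequality [21] for a GUE matrix, and it extends to smaller variances by adding an independent Gaussian and using Jensen's inequality. Gaussian concentration, with Lipschitz constant $C\sigma\|a\|\|a'\|$, then gives the stated estimates.

Factor $g'=g_1g_2$ with $\|g_j\|\le1$ and $\|g_j\|_2^2\le m$. Then $\|g_2\mathcal Gg_1\|\le\sigma\ell\sqrt m\le\frac12$. With $a=UG'W^{1/2}$ and $a'=W^{1/2}G'V$, the resolvent identity gives
$$
U(G[\Gamma]-G')V=-a\mathcal Ga'+a\mathcal Gg_1(1+g_2\mathcal Gg_1)^{-1}g_2\mathcal Ga' .
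$$
Its Hilbert–Schmidt norm is at most $(\sigma\ell+2\sigma^2\ell^2m)\|a\|_2\|a'\|_2$. The prefactor is at most $1/(4\sqrt m)$. ∎
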